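# Sharp Resolution Thresholds for Mollified Christoffel-Darboux Kernels on Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mollified Christoffel-Darboux (CD) kernel estimates the density $f$ of a measure from its moments up to degree $2d$, at a resolution $\varepsilon$ chosen by the user. Its known guarantees concern continuous positive densities. We determine how far these hypotheses can be relaxed for almost everywhere recovery. We work on an irreducible real variety of dimension $m$, and allow any compact support and any singular part. The mollifiers are dilates of one compactly supported nonnegative profile, which is either Lipschitz and positive at the origin, or the indicator of a convex neighborhood of the origin.

We prove three results. (i) For $0<s<m/2$, a sequence $\varepsilon_d\to0$ recovers every density of Sobolev class $H^s$ if and only if $d\varepsilon_d\to\infty$ and $\varepsilon_d=O((\log d/d)^{1-2s/m})$. For $s=m/2$ the last condition becomes $\varepsilon_d=O((\log d)^{-1/m})$, and for $s>m/2$ it disappears. For $s=0$ no sequence works. (ii) Where $1/f$ is locally integrable, every sequence with $\varepsilon_d\to0$ and $d\varepsilon_d\to\infty$ works. Integrability of $\Phi(1/f)$ with $\Phi(t)=o(t)$ is not enough for any sequence. (iii) An explicit data-driven resolution recovers the density of every finite measure supported in a given ball, at almost every point of the variety in that ball.

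## 1 Introduction

Let $\mu$ be a finite measure with compact support on a real algebraic variety of dimension $m$, and let $f$ be the density of its absolutely continuous part. The *Christoffel-Darboux (CD) kernel* of $\mu$ is computed from moments, and its diagonal is a classical tool for finding $f$. Its asymptotics, however, give $f$ only relative to the equilibrium measure of the support. On an interval these asymptotics hold almost everywhere under Szegő's condition, by a theorem of Máté, Nevai and Totik [12]. Totik [17] extended this to regular measures on compact subsets of the line. For several variables see Kroó and Lubinsky [9], Pauwels, Putinar and Lasserre [13], and the recent work of Huang [7] on symmetric convex bodies.

Lasserre [10] removed the equilibrium measure from the limit by averaging over a small box instead of evaluating at a point. Bentancur, Henrion and Velasco [3] developed this idea into *mollified CD (MCD) kernels* on varieties. They obtain an estimator $\widehat g_{d,\varepsilon}$ of $g=1/f$ and prove, among other things, the following.

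- If $\mu$ has a continuous positive density on its support, then $\lim_{\varepsilon\to0}\lim_{d\to\infty}\widehat g_{d,\varepsilon}=g$ in the interior of the support.
- Suppose also that the support is a Lipschitz domain in $\mathbb R^n$, that $f\in C^2$, and that $f,1/f\in H^k$ for an integer $k>n/2$. Then smooth symmetric mollifiers with $\varepsilon_d=d^{-k/(k+1)}$ give an interior error $O(d^{-2k/(k+1)})$.

We ask which of these hypotheses are needed for convergence. One might expect averaging to make the kernel more tolerant of rough densities. In fact it can fail where the classical kernel succeeds. For the mollifiers described in the abstract, our answer has three parts.

1. **The exact coupling of $\varepsilon$ and $d$** (Theorem 4). Let $s>0$. A sequence $\varepsilon_d\to0$ gives almost everywhere recovery of all $H^s$ densities if and only if $d\varepsilon_d\to\infty$ and
$$
\varepsilon_d=\begin{cases}
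O\big((\log d/d)^{1-2s/m}\big) & \text{if } 0<s<m/2,\\
O\big((\log d)^{-1/m}\big) & \text{if } s=m/2,\\
O(1) & \text{if } s>m/2.
\end{cases}\tag{1.1}
$$
The density may vanish, and the support and the singular part are unrestricted. For $s=0$ no sequence works. In particular, the choice $\varepsilon_d=d^{-k/(k+1)}$ of [3] works on $H^s(\mathbb R^n)$ exactly when $s\ge n/(2k+2)$.

2. **The exact integrability condition** (Theorems 1 and 3). Local integrability of $1/f$ suffices for every sequence with $\varepsilon_d\to0$ and $d\varepsilon_d\to\infty$. In contrast, given any such sequence and any continuous nondecreasing $\Phi(t)=o(t)$, we construct a bounded density with $\Phi(1/f)$ integrable on the support, whose estimates $1/\widehat g_{d,\varepsilon_d}$ tend to zero uniformly on the support along a subsequence. On an interval, the classical kernel recovers this density.

3. **Recovery without regularity** (Theorem 2). The obstruction disappears if the resolution may depend on the moments and on the point. Given a ball containing the support, a penalized minimum of $\widehat g_{d,\varepsilon}$ over $\varepsilon$ converges to $1/f$ almost everywhere in that ball, for every measure.

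All three results concern almost everywhere convergence, and we claim no rates.

The threshold (1.1) has a simple explanation. A polynomial of degree $d$ can concentrate in a cavity of radius about $\log d/d$ where $f$ is very small. One such cavity spoils the estimate on a whole ball of radius about $\varepsilon_d$. Condition (1.1) says that the volume of this ball is at most a constant times the $H^s$ capacity of the cavity. A similar balance is familiar from perforated domains [6].

The proofs borrow several classical ideas. Lemma 2 is a form of Beurling's logarithmic measure estimate [4]; see [18] for refinements in one variable. Lemma 4 combines the Marcinkiewicz integral [16], an argument modeled on Benedicks' work on Denjoy domains [2], and the passage from complex lines to balls found in [15]. The use of normal families in Lemma 5 follows Lubinsky [11], and Lemma 6 uses standard capacitary estimates [1]. Integrability of $1/f$ is Kolmogorov's condition from the interpolation of stationary sequences [8].

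Section 2 defines the estimator for general measures and bounds it from below. Section 3 controls polynomials near almost every point where $f>0$. Section 4 treats the data-driven resolution, and Section 5 contains the counterexamples and the threshold. Two polynomial constructions are deferred to the Appendix.

## 2 Mollified kernels for general measures

We write $B(x,r)$ and $\mathbb B(x,r)$ for closed real and complex balls, and $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R^m$. Constants $c,C>0$ may change from line to line. They never depend on the degree, the resolution or the polynomial.

**Assumptions.** The variety $\mathcal Z\subseteq\mathbb R^n$ is irreducible of dimension $m\ge1$, and $\lambda$ is its $m$-dimensional Hausdorff measure. The measure $\mu$ is finite and positive, with compact support in $\mathcal Z$ and Lebesgue decomposition $\mu=f\lambda+\sigma$. We put $g=1/f$, with $1/0=\infty$. The profile $\phi:\mathbb R^n\to[0,\infty)$ vanishes outside $B(0,1)$. It is either Lipschitz with $\phi(0)>0$, or the indicator of a convex neighborhood of $0$.

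Lasserre's box and the smooth bump of [3, Example 1] are such profiles, up to a constant factor. Let $V_d$ be the space of real polynomials of degree at most $d$ restricted to $\mathcal Z$, and put $\phi_{x,\varepsilon}(y)=\phi((y-x)/\varepsilon)$.

**Definition 1.** At a nonsingular point $x\in\mathcal Z$, the *MCD estimator* is
$$
\widehat g_{d,\varepsilon}(x)=\frac{1}{\|\phi_{x,\varepsilon}\|_{L^2(\lambda)}^2}\,
\sup\left\{\Big(\int_{\mathcal Z}\phi_{x,\varepsilon}\,p\,d\lambda\Big)^2:\ p\in V_d,\ \|p\|_{L^2(\mu)}\le1\right\}.
$$

This quantity does not depend on the normalization of the mollifier. When the moment matrix is invertible, it is the normalized diagonal of the support locator kernel of [3], by [3, Lemma 1]. It requires no knowledge of the support. At interior points of the support it equals the density estimator of [3] for small $\varepsilon$.

**Definition 2.** A *schedule* is a sequence of positive numbers $\varepsilon_d\to0$. It is *consistent* for $\mu$ if $\widehat g_{d,\varepsilon_d}(x)\to g(x)$ in $[0,\infty]$ for $\lambda$-almost every $x\in\mathcal Z$. For $s\ge0$, the class $\mathcal M^s$ consists of the measures $\mu$ for which $\lambda$-almost every point has a coordinate neighborhood on which $f\in H^s$.

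### 2.1 Local coordinates

The singular points form a closed $\lambda$-null set. At a nonsingular point $x$ there is a *chart* $\psi$ with $\psi(0)=x$. By this we mean a biholomorphism from a neighborhood of $\mathbb B(0,1)\subset\mathbb C^m$ onto an open subset of the complexification of $\mathcal Z$, under which real points correspond to points of $\mathcal Z$. We fix a countable atlas, and obtain charts at other points by translating and dilating the coordinates.

A nonsingular point $x$ is a *Lebesgue point* if $|\mu-f(x)\lambda|(B(x,r))=o(r^m)$. Almost every point is one. Let $W$ be the tangent space at a Lebesgue point $x$, with its Lebesgue measure. Suppose that polynomials $p_\varepsilon$ satisfy $p_\varepsilon(\psi(\varepsilon t))\to h(D\psi(0)t)$ locally uniformly as $\varepsilon\to0$. The profile $\phi$ is continuous at almost every point of $W$, so a change of variables gives, for each $R>0$,
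$$
\begin{gathered}
\varepsilon^{-m}\|\phi_{x,\varepsilon}\|^2_{L^2(\lambda)}\to\int_W\phi^2,\qquad
\varepsilon^{-m}\int\phi_{x,\varepsilon}\,p_\varepsilon\,d\lambda\to\int_W\phi h,\\
\varepsilon^{-m}\int_{B(x,R\varepsilon)}p_\varepsilon^2\,d\mu\to f(x)\int_{W\cap B(0,R)}h^2 .
\end{gathered}\tag{2.1}
$$

### 2.2 A lower bound for the estimator

**Lemma 1** (Lower bound). *For each $L>0$ there is $C_1=C_1(\phi,n,L)$ with the following property. If $\mu$ is supported in $B(0,L)$, if $x\in B(0,L)$ is a Lebesgue point, and if $T>C_1$, then*
$$
\liminf_{\varepsilon\to0}\ \inf_{d\ge T/\varepsilon}\ \widehat g_{d,\varepsilon}(x)\ \ge\ (1-C_1/T)\,g(x).
$$

*Proof.* Take $C_1$, $h$ and $P_\varepsilon$ from Lemma A.1, and put $p_\varepsilon(y)=P_\varepsilon(y-x)$. This polynomial lies in $V_d$ for all $d\ge T/\varepsilon$. Since $\mu(B(x,r))\le Cr^m$ for all $r$, summing the decay bound for $P_\varepsilon$ over dyadic annuli gives
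$$
\varepsilon^{-m}\int_{|y-x|>R\varepsilon}p_\varepsilon^2\,d\mu\le CR^{m-2n}.
$$
With (2.1), this yields $\varepsilon^{-m}\|p_\varepsilon\|^2_{L^2(\mu)}\to f(x)\int_Wh^2$. The lower limit in the statement is therefore at least
$$
g(x)\,\frac{(\int_W\phi h)^2}{\int_W\phi^2\int_Wh^2}\ \ge\ g(x)\left(1-\frac{\int_W(h-\phi)^2}{\int_W\phi^2}\right)\ \ge\ (1-C_1/T)\,g(x).\qquad\square
$$

Consequently, for every measure and every schedule with $d\varepsilon_d\to\infty$,
$$
\liminf_{d\to\infty}\widehat g_{d,\varepsilon_d}\ge g\quad\lambda\text{-almost everywhere}.\tag{2.2}
$$
Consistency thus reduces to an upper bound on $\{f>0\}$. One case is immediate.

**Theorem 1** (Integrable reciprocal). *Suppose that $1/f$ is locally $\lambda$-integrable on an open set $U\subseteq\mathcal Z$. Then $\widehat g_{d,\varepsilon_d}\to g$ almost everywhere in $U$, for every schedule with $d\varepsilon_d\to\infty$.*

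*Proof.* The Cauchy-Schwarz inequality gives
$$
\widehat g_{d,\varepsilon}(x)\le\frac{\int\phi_{x,\varepsilon}^2\,g\,d\lambda}{\int\phi_{x,\varepsilon}^2\,d\lambda}.
$$
The right-hand side tends to $g(x)$ almost everywhere in $U$, by Lebesgue's differentiation theorem. Combine this with (2.2). $\square$

## 3 Growth of polynomials near a typical point

Without integrability of $1/f$, we must control a polynomial on the set where $f$ is small, using only its values elsewhere.

### 3.1 A Remez-type inequality

Let $\omega$ be the area of the unit sphere of $\mathbb R^m$, with $\omega=2$ when $m=1$.

**Lemma 2** (Remez-type inequality). *Let $y\in\mathbb R^m$ and $M\ge0$. Let $F$ be holomorphic near $\mathbb B(y,R)$, with $|F|\le e^M$ on this ball. Put $\Omega=\{t\in B(y,R):|F(t)|>1\}$.*

1. *For $0<r<R/2$,*
$$
\log|F(y)|\le4M\,\frac rR\,e^{J},\qquad J=\frac2\omega\int_{\Omega\cap\{r<|t-y|<R/2\}}\frac{dt}{|t-y|^m}.
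$$
2. *If $r>0$ and $|\Omega\cap B(y,\rho)|\le\frac14|B(y,\rho)|$ whenever $r\le\rho\le R/2$, then $\log|F(y)|\le5M\sqrt{r/R}$.*

*Proof.* (1) We may assume that $y=0$ and $R=2$. In polar coordinates, $J$ is the mean over real unit vectors $e$ of
$$
\int_r^1\big(\mathbf 1_\Omega(\tau e)+\mathbf 1_\Omega(-\tau e)\big)\frac{d\tau}\tau .
$$
Choose $e$ for which this integral is at most $J$. The formula $H(\zeta^2)=F(\zeta e)F(-\zeta e)$ defines a holomorphic function on $|z|\le4$, bounded by $e^{2M}$. It is bounded by $1$ on the compact set
$$
K=\{\tau^2:\ r\le\tau\le1,\ \tau e\notin\Omega,\ -\tau e\notin\Omega\},
$$
and $\frac12\int_Kdv/v\ge\log(1/r)-J$. For $z\notin K$ put
$$
b(z)=\exp\Big(-\frac12\int_K\frac{dv}{v-z}\Big).
$$
The imaginary part of the integral lies in $(-\pi,\pi)$, so $\operatorname{Re}b>0$. On $|z|=4$ the exponent has modulus at most $1/6$, so $\operatorname{Re}b\ge1/2$ there. The maximum principle on $\{|z|<4\}\setminus K$ gives $\log|H|\le4M\operatorname{Re}b$. At $z=0$ we obtain $2\log|F(0)|\le4Mre^J$, as required.

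(2) The claim is trivial if $r\ge R/2$. Otherwise, integration by parts in the radius gives $J\le\frac1{2m}+\frac12\log\frac R{2r}$. Apply (1) and use $4\sqrt{e/2}<5$. $\square$

Given a chart $\psi$ and a measurable set $E\subseteq\mathbb R^m$, define
$$
\mathcal F_d(E)=\Big\{F=p\circ\psi:\ p\in V_d,\ \int_{E\cap B(0,1)}F^2\,dt\le d^{-m}\Big\}.
$$
If $f\circ\psi$ is bounded below by a positive constant on $E\cap B(0,1)$, then for some $c>0$,
$$
\|p\|_{L^2(\mu)}\le1\quad\Longrightarrow\quad c\,d^{-m/2}\,p\circ\psi\in\mathcal F_d(E).\tag{3.1}
$$
For $F\in\mathcal F_d(E)$ and any ball $B\subseteq B(0,1)$, Chebyshev's inequality gives
$$
|\{|F|>1\}\cap B|\le|B\setminus E|+d^{-m}.\tag{3.2}
$$

The algebraic nature of $\mathcal Z$ enters through a theorem of Sadullaev [14]. If $K,K'$ are compact subsets of an irreducible complex algebraic variety and $K$ is not pluripolar in it, then $\sup_{K'}|p|\le C^{d}\sup_K|p|$ for all polynomials of degree at most $d$. The image of a real ball under a chart is not pluripolar. For $\mathcal Z=\mathbb R^n$ this theorem is the Bernstein-Walsh inequality.

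**Lemma 3** (Exponential bound). *If $0$ is a point of density of $E$, there is $C_0$ such that $|F|\le e^{C_0d}$ on $\mathbb B(0,1)$, for all large $d$ and all $F\in\mathcal F_d(E)$.*

*Proof.* Let $M=\sup_{\mathbb B(0,1)}\log^+|F|$. Fix $R\le1/2$ such that $|B(0,2R)\setminus E|\le\frac18|B(0,R/100)|$. For large $d$, (3.2) allows us to apply Lemma 2(2) with $r=R/100$ at every $y\in B(0,R)$. Hence $\log|F|\le M/2$ on $B(0,R)$. Sadullaev's theorem now gives $M\le Cd+M/2$. $\square$

### 3.2 Growth at the scale $1/d$

**Lemma 4** (Local growth). *For $\lambda$-almost every $x$ with $f(x)>0$, there are a chart $\psi$ at $x$ and a constant $C$ such that, for all large $d$,*
$$
|p(\psi(z))|\le C\,d^{m/2}\,e^{Cd|z|}\,\|p\|_{L^2(\mu)}\qquad\big(p\in V_d,\ z\in\mathbb B(0,1)\big).
$$

*Proof.* *Step 1: Choice of the point.* It suffices to treat almost every point of $E=\{f\circ\psi\ge1/j\}$, for each chart of the atlas and each integer $j\ge1$. By the density theorem and Egorov's theorem, $E$ is covered, up to a null set, by countably many compact sets $K\subseteq E$ with the following property. For some $\rho_K>0$,
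$$
|B(y,\rho)\setminus E|\le2^{-m-3}|B(y,\rho)|\qquad(y\in K,\ \rho\le\rho_K).\tag{3.3}
$$
Put $\delta(y)=\operatorname{dist}(y,K)$. For $y\notin K$ we have $\int_K|y-t|^{-m-1/2}dt\le C\delta(y)^{-1/2}$. By Fubini's theorem, for almost every $t\in K$,
$$
\int_{|y-t|<1}\frac{\delta(y)^{1/2}}{|y-t|^{m+1/2}}\,dy<\infty.\tag{3.4}
$$
Center the chart at such a point, so that $t=0$. Let $F\in\mathcal F_d(E)$, and put
$$
u=\log^+|F|,\qquad M(\rho)=\sup_{\mathbb B(0,\rho)}u,\qquad\rho_0=\frac ad,\qquad S=\sup_{\rho_0\le\rho\le1}\frac{M(\rho)}\rho .
$$
A large constant $a$ and a small constant $R\le\min(1/4,\rho_K/2)$ will be chosen in Step 4. We take $d$ so large that $\rho_0\le R$. By (3.1), it is enough to prove that $S\le Cd$.

*Step 2: Real points.* Let $y\in B(0,R)$ and $r=\delta(y)+c_m/d$, where $|B(0,c_m)|=8$. If $r\le\rho\le\rho_K/2$, then $B(y,\rho)$ lies in a ball of radius $2\rho$ centered on $K$. By (3.2) and (3.3), the set $\{|F|>1\}$ fills at most a quarter of $B(y,\rho)$. On the ball $\mathbb B(y,|y|+\rho_0)$ we have $u\le2S(|y|+\rho_0)$. Lemma 2(2), applied on that ball, gives
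$$
u(y)\le10\,S\,(|y|+\rho_0)^{1/2}\big(\delta(y)+c_m/d\big)^{1/2}.\tag{3.5}
$$

*Step 3: Complex lines.* For a real unit vector $e$, the function $v(\zeta)=u(\zeta e)$ is continuous, nonnegative and subharmonic. The maximum principle in the two half-discs of radius $R$ gives, for nonreal $\zeta$ with $|\zeta|\le R/2$,
$$
v(\zeta)\le C\,\frac{|\operatorname{Im}\zeta|}{R}\,M(R)+\frac1\pi\int_{-R}^R\frac{|\operatorname{Im}\zeta|}{|\zeta-\tau|^2}\,v(\tau)\,d\tau .
$$
The area mean of $|\operatorname{Im}\zeta|/|\zeta-\tau|^2$ over $|\zeta|\le2\rho$ is at most $C\rho/(|\tau|+\rho)^2$. Also, $\max_{|\zeta|\le\rho}v$ is at most four times the area mean of $v$ over the same disc. Inserting (3.5), we obtain for $\rho_0\le\rho\le R/4$,
$$
\max_{|\zeta|\le\rho}u(\zeta e)\le C\rho\left(\frac{M(R)}R+S\big(I_R(e)+a^{-1/2}\big)\right),\qquad
I_R(e)=\int_{-R}^R\frac{\delta(\tau e)^{1/2}}{|\tau|^{3/2}}\,d\tau.\tag{3.6}
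$$
Here $C$ depends only on $m$. By (3.4), the mean $\bar I_R$ of $I_R(e)$ over the unit sphere tends to $0$ with $R$. The set $\mathcal G=\{e:I_R(e)\le2\bar I_R\}$ fills at least half of the sphere.

*Step 4: From lines to balls.* We use the multivariate Remez inequality [5], combined with the Bernstein-Walsh inequality. There is $A_0=A_0(m)\ge1$ such that a polynomial of degree $k$, bounded by $1$ on a set filling half of $B(0,1)$, is bounded by $A_0^k$ on $\mathbb B(0,1)$.

Expand $F=\sum F_k$ into homogeneous polynomials. Suppose that $|F(\zeta e)|\le D$ for $e\in\mathcal G$ and $|\zeta|\le2A_0\rho$. Cauchy's inequality gives $|F_k|\le D(2A_0\rho)^{-k}$ on the cone over $\mathcal G$ in $B(0,1)$. Hence $|F_k|\le2^{-k}D$ on $\mathbb B(0,\rho)$, and so $|F|\le2D$ there. By (3.6), for $\rho_0\le\rho\le R/(8A_0)$,
$$
\frac{M(\rho)}\rho\le\frac{\log2}{\rho_0}+C\,\frac{M(R)}R+C\big(\bar I_R+a^{-1/2}\big)S,
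$$
where $C$ still depends only on $m$. Choose $R$ and $a$ so that the coefficient of $S$ is at most $1/2$. Lemma 3 gives $M(1)\le C_0d$, which controls both $M(R)$ and the range $\rho\ge R/(8A_0)$. Thus $S\le Cd+S/2$. Since $S$ is finite, $S\le2Cd$. $\square$

## 4 Density recovery for arbitrary measures

When $d\varepsilon$ stays bounded, the estimator eventually lies below $g$.

**Lemma 5** (Bounded $d\varepsilon$). *For $\lambda$-almost every $x$ with $f(x)>0$, the following holds. Along any sequence of pairs $(d,\varepsilon)$ with $d\to\infty$ and $d\varepsilon$ bounded,*
$$
\limsup\widehat g_{d,\varepsilon}(x)<g(x).
$$

*Proof.* Let $x$ be a Lebesgue point at which Lemma 4 holds. Since $\mathcal Z$ is irreducible and $f\ne0$, the $L^2(\mu)$ seminorm is a norm on $V_d$. Pass to a subsequence that realizes the upper limit. Take extremal polynomials $p$ in Definition 1, rescaled so that $\|p\|^2_{L^2(\mu)}=\varepsilon^m$. Lemma 4 gives
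$$
|p(\psi(\varepsilon z))|\le C(d\varepsilon)^{m/2}e^{Cd\varepsilon|z|}\qquad(|z|\le1/\varepsilon).
$$
By Montel's theorem, a further subsequence converges locally uniformly to an entire function. Hence (2.1) holds with a real analytic function $h$ on $W$, and
$$
\int_Wh^2\le g(x),\qquad\lim\widehat g_{d,\varepsilon}(x)=\frac{(\int_W\phi h)^2}{\int_W\phi^2}.
$$
By Cauchy-Schwarz, the limit is at most $g(x)$. Equality would make $h$ a nonzero multiple of $\phi$ almost everywhere on $W$. This is impossible, because $h$ is analytic and $\phi$ has compact support. $\square$

Fix $L>0$. With $C_1$ from Lemma 1, choose an integer $T_0>C_1$ such that $(1+T^{-1/2})(1-C_1/T)\ge1$ for all $T\ge T_0$. For $d\ge T_0^2$ define
$$
\widetilde g_d(x)=\min\Big\{(1+T^{-1/2})\,\widehat g_{d,T/d}(x):\ T\in\mathbb N,\ T_0\le T\le\sqrt d\Big\}.
$$
All terms in this minimum come from the same moment matrix.

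**Theorem 2** (Density recovery without regularity). *Let $\mu$ be any finite measure supported in $\mathcal Z\cap B(0,L)$. For $\lambda$-almost every $x\in\mathcal Z\cap B(0,L)$,*
$$
\lim_{d\to\infty}\widetilde g_d(x)=\lim_{T\to\infty}\liminf_{d\to\infty}\widehat g_{d,T/d}(x)=\lim_{T\to\infty}\limsup_{d\to\infty}\widehat g_{d,T/d}(x)=\frac1{f(x)}.
$$

*Proof.* By Lemmas 1 and 5, for almost every $x$ and every $T>C_1$,
$$
(1-C_1/T)\,g(x)\le\liminf_{d\to\infty}\widehat g_{d,T/d}(x)\le\limsup_{d\to\infty}\widehat g_{d,T/d}(x)\le g(x).
$$
The last inequality is trivial where $f(x)=0$. This proves both iterated limits, and also $\limsup\widetilde g_d(x)\le g(x)$.

For the lower limit, fix $T_1>T_0$. Each of the finitely many terms with $T\le T_1$ has lower limit at least $g(x)$, by the choice of $T_0$. The other terms have $\varepsilon\le d^{-1/2}$ and $d\varepsilon\ge T_1$. By Lemma 1, their minimum has lower limit at least $(1-C_1/T_1)g(x)$. Let $T_1\to\infty$. $\square$

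## 5 Sharp thresholds under Sobolev regularity

We now return to schedules fixed in advance. We first show that (1.1) is sufficient, and then that it cannot be relaxed.

### 5.1 Consistency below the threshold

For a function $f$ on $\mathbb R^m$ and a point $x$ with $f(x)>0$, measure the size of the low-density set by
$$
w(r)=\big|\{f<f(x)/2\}\cap B(x,r)\big|^{1/m}.
$$

**Lemma 6** (Size of the low-density set). *Let $f\in H^s(\mathbb R^m)$ with $0<s\le m/2$. For almost every $x$ with $f(x)>0$, as $r\to0$,*
$$
w(r)^{m-2s}=o(r^m)\quad\text{if }s<m/2,\qquad r^m\log\frac1{w(r)}\to\infty\quad\text{if }s=m/2 .
$$

*Proof.* Write $f=G_s*h$, where $h\in L^2$ and $G_s$ is the Bessel kernel. We use the following standard facts [1, 16]. The kernel $G_s$ is positive, radially decreasing and continuous off $0$, with integral $1$, and $G_s*G_s=G_{2s}$. Near $0$, $G_{2s}(t)=O(|t|^{2s-m})$ if $2s<m$, and $G_m(t)=O(\log(1/|t|))$.

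Translate $x$ to $0$, and put $h_0=h-h(0)$. For almost every choice of $x$, we have $f(0)=(G_s*h)(0)$ and
$$
\int_{B(0,r)}h_0^2=o(r^m),\qquad\int G_s(t/2)\,|h_0(t)|\,dt<\infty .
$$
Split $h_0=h_1+h_2$, with $h_1=h_0\mathbf 1_{B(0,2r)}$. Then $(G_s*h_1)(0)\to0$ as $r\to0$. For $|y|\le r$ and $|t|>2r$ we have $G_s(y-t)\le G_s(t/2)$. Dominated convergence therefore gives
$$
\sup_{|y|\le r}\big|(G_s*h_2)(y)-(G_s*h_2)(0)\big|\to0 .
$$
So, for small $r$, we have $G_s*|h_1|\ge f(0)/4$ almost everywhere on $Y=\{f<f(0)/2\}\cap B(0,r)$. Integrate over $Y$ and apply Cauchy-Schwarz:
$$
\frac{f(0)^2}{16}\,|Y|^2\le\|h_1\|_2^2\,\|G_s*\mathbf 1_Y\|_2^2=o(r^m)\iint_{Y\times Y}G_{2s}(y-t)\,dy\,dt .
$$
The inner integral is at most the integral of $G_{2s}$ over the centered ball of volume $|Y|=w(r)^m$. Hence the double integral is at most $C|Y|^2w(r)^{2s-m}$ if $s<m/2$, and at most $C|Y|^2\log(1/w(r))$ if $s=m/2$. The claim follows, the case $|Y|=0$ being trivial. $\square$

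**Lemma 7** (Sufficiency). *Let $s>0$. A schedule that satisfies $d\varepsilon_d\to\infty$ and (1.1) is consistent for every $\mu\in\mathcal M^s$.*

*Proof.* By (2.2), we need only an upper bound where $f>0$. If $s>m/2$, then $f$ has a continuous representative near almost every point, and Theorem 1 applies. Assume now that $s\le m/2$.

*Step 1: Choice of the point.* Apply Lemma 6 in coordinates, after multiplying $f$ by a smooth cutoff. Take a Lebesgue point $x$ with $f(x)>0$ at which its conclusion holds, and center the chart $\psi$ at $x$. Put
$$
N=\{t\in B(0,1):f(\psi(t))<f(x)/2\},\qquad E=B(0,1)\setminus N .
$$
In both cases of Lemma 6 we have $w(r)\le Cr^{1+\beta}$ for some $\beta>0$. Hence $0$ is a point of density of $E$, and $\int_N|t|^{-m}dt<\infty$.

Write $\varepsilon=\varepsilon_d$. For a constant $\Lambda$ and large $d$, the support of $\phi_{x,\varepsilon}$ on $\mathcal Z$ lies in $\psi(B(0,\Lambda\varepsilon))$. Put $w_d=w(2\Lambda\varepsilon)$. Lemma 6 and (1.1) give
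$$
dw_d=o(\log d)\quad\text{if }s<m/2,\qquad dw_d\to0\quad\text{if }s=m/2.\tag{5.1}
$$

*Step 2: A pointwise bound.* Let $F\in\mathcal F_d(E)$ and $y\in B(0,\Lambda\varepsilon)$. Apply Lemma 2(1) with $R=1/2$ and $r=w_d+1/d$. By Lemma 3 we may take $M=C_0d$.

The part of $\Omega$ that lies in $E$ or in $B(0,2\Lambda\varepsilon)$ has measure at most $d^{-m}+w_d^m\le r^m$. The rest of $\Omega$ lies in $N$, and $|t-y|\ge|t|/2$ there. Thus
$$
J\le\frac2\omega\Big(1+2^m\int_N|t|^{-m}dt\Big)\le C,
$$
and so $\log|F(y)|\le C(1+dw_d)$. By (3.1), every $p\in V_d$ with $\|p\|_{L^2(\mu)}\le1$ satisfies
$$
|p|\le C\,d^{m/2}e^{Cdw_d}\quad\text{on }\mathcal Z\cap B(x,\varepsilon).\tag{5.2}
$$

*Step 3: The low-density set is negligible.* By (2.1), $\|\phi_{x,\varepsilon}\|_{L^2(\lambda)}\asymp\varepsilon^{m/2}$. For $p$ as above, (5.2) gives
$$
\frac{\int_{\psi(N)}\phi_{x,\varepsilon}|p|\,d\lambda}{\|\phi_{x,\varepsilon}\|_{L^2(\lambda)}}
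\le C\Big(\frac{w_d}\varepsilon\Big)^{m/2}(dw_d)^{m/2}e^{Cdw_d}
\le C\,\varepsilon^{\beta m/2}e^{Cdw_d}.
$$
If $s<m/2$, then $\varepsilon\le d^{-c}$ by (1.1), while the exponential is $d^{o(1)}$ by (5.1). If $s=m/2$, the exponential is bounded. In both cases the right-hand side tends to zero.

*Step 4: The remaining set.* On $\psi(E)$ we have $|g-g(x)|\le2|f-f(x)|/f(x)^2$. Since $x$ is a Lebesgue point, Cauchy-Schwarz gives
$$
\Big(\int_{\psi(E)}\phi_{x,\varepsilon}\,p\,d\lambda\Big)^2\le\int_{\psi(E)}\phi_{x,\varepsilon}^2\,g\,d\lambda\le\big(g(x)+o(1)\big)\|\phi_{x,\varepsilon}\|_{L^2(\lambda)}^2 .
$$
The estimates of Steps 3 and 4 are uniform in $p$. Hence $\limsup\widehat g_{d,\varepsilon_d}(x)\le g(x)$. $\square$

### 5.2 Failure above the threshold

The counterexamples are small perturbations of the uniform density, obtained by inserting successive grids of cavities.

**Theorem 3** (Densities that are not recovered). *Let $(\varepsilon_d)$ be a schedule with $d\varepsilon_d\to\infty$. Suppose that $s=0$, or that $0<s\le m/2$ and (1.1) fails. Let $\psi$ be a chart, let $X=\psi(B(0,1))$, and let $\delta>0$. Let $\Phi\ge0$ be continuous and nondecreasing on $[1,\infty)$, with $\Phi(t)=o(t)$. Then there is a density $f$ on $X$ such that*
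$$
0<f\le1\ \text{ almost everywhere},\qquad\|f\circ\psi-1\|_{H^s}\le\delta,\qquad\int_X\Phi(1/f)\,d\lambda<\infty,
$$
*and the estimator of $\mu=f\lambda|_X$ satisfies*
$$
\limsup_{d\to\infty}\ \inf_{x\in X}\ \widehat g_{d,\varepsilon_d}(x)=\infty .
$$

*Proof.* Adding $\sqrt t$ to $\Phi$, we may assume that $\Phi(t)\ge\sqrt t$. We use $\psi$ to identify functions on $X$ with functions on $B(0,1)$. Write $\varepsilon=\varepsilon_d$ and $T=d\varepsilon$. Take $w\asymp(\log T)/d$ and $P$ from Lemma A.2, with $L=\operatorname{diam}X+2$. Note that $w/\varepsilon\to0$ and $w\le C(\log d)/d$.

By hypothesis, there is an infinite set $\mathcal D$ of degrees along which
$$
\varepsilon^{-m}w^{m-2s}\to0\quad\text{if }s<m/2,\qquad\varepsilon^{-m}/\log d\to0\quad\text{if }s=m/2.\tag{5.3}
$$
For $s=0$ this is just $w/\varepsilon\to0$. All limits below are taken along $\mathcal D$.

*Step 1: One grid of cavities.* Choose $c_0>0$ with $\phi\ge c_0$ on $B(0,c_0)$. Let $Y$ be the set of points $y\in c_1\varepsilon\mathbb Z^m$ with $B(y,c_1\varepsilon)\subset B(0,1)$. Take the constant $c_1$ so small that every point of $X$ is within distance $c_0\varepsilon/2$ of $\psi(Y)$. Then $\#Y\le C\varepsilon^{-m}$.

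Let $\Lambda$ be a bi-Lipschitz constant for $\psi$ on $B(0,1)$. Fix $\chi\in C_c^\infty(\mathbb R^m)$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\Lambda)$, and put
$$
v_\rho(t)=\sum_{y\in Y}\chi\Big(\frac{t-y}\rho\Big).
$$
When $\rho/\varepsilon$ is small, the summands have disjoint supports inside $B(0,1)$. Differentiation for integer orders, followed by interpolation, gives
$$
\|v_\rho\|_{H^q}^2\le C\varepsilon^{-m}\rho^{m-2q}\qquad(0\le q\le m).\tag{5.4}
$$
Let $\ell=1$ if $s<m/2$, and let $\ell=\lfloor\frac12\log_2d\rfloor$ if $s=m/2$. Define
$$
v=\frac1\ell\sum_{i=0}^{\ell-1}v_{2^iw}.
$$
In both cases $\ell\,(2^\ell w/\varepsilon)^m\to0$. For $s=m/2$ this holds because $\varepsilon\ge(\log d)^{-1/m}$ eventually, by (5.3). Hence (5.4) applies to all summands, $0\le v\le1$, and $\ell\,|\operatorname{spt}v|\to0$. Moreover, $v=1$ at all points of $X$ within distance $w$ of $\psi(Y)$.

We claim that $\|v\|_{H^s}\to0$. For $s<m/2$ this follows from (5.3) and (5.4). For $s=m/2$ and $i\le i'$, Cauchy-Schwarz on the Fourier side gives
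$$
\big|\langle v_{2^iw},v_{2^{i'}w}\rangle_{H^{m/2}}\big|\le\|v_{2^iw}\|_{L^2}\,\|v_{2^{i'}w}\|_{H^m}\le C\varepsilon^{-m}2^{-m(i'-i)/2}.
$$
Summing, we get $\|v\|^2_{H^{m/2}}\le C\varepsilon^{-m}/\ell$, which tends to zero by (5.3).

*Step 2: Iteration.* Start with $f_0=1$. Given a smooth function $0<f_{j-1}\le1$, equal to $1$ outside $B(0,1)$, and a degree $d\in\mathcal D$, set
$$
f_j=f_{j-1}\big(1-(1-\eta)v\big),\qquad\eta=\frac1j\Big(\frac w\varepsilon\Big)^m .
$$
Multiplication by $f_{j-1}$ is bounded on $H^s$. So, for fixed $j$, $\|f_j-f_{j-1}\|_{H^s}\to0$ as $d\to\infty$.

The new factor is at least $\eta$ everywhere, at least $1/\ell$ off $\operatorname{spt}v_w$, and equal to $1$ off $\operatorname{spt}v$. Also $|\operatorname{spt}v_w|\le Cj\eta$. With $b=\max(1/f_{j-1})$, it follows that
$$
\int_X\big(\Phi(1/f_j)-\Phi(1/f_{j-1})\big)\,d\lambda\le Cj\,\eta\,\Phi(b/\eta)+C\,|\operatorname{spt}v|\,\Phi(b\ell).
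$$
The right-hand side tends to zero, because $\Phi(t)=o(t)$. Choose $d=d_j>d_{j-1}$ so large that this integral and $\|f_j-f_{j-1}\|_{H^s}$ are both at most $2^{-j}\delta$. We also require $w\le c_0\varepsilon$ and $\eta\ge T^{-2m}$. The latter is possible because $\eta=(dw/T)^m/j$ and $dw\to\infty$.

The functions $f_j$ decrease to a function $f$ with $\|f-1\|_{H^s}\le\delta$. By monotone convergence, $\Phi(1/f)$ is integrable on $X$. In particular, $f>0$ almost everywhere.

*Step 3: Size of the estimator.* Let $d=d_j$ and $x\in X$. Choose $y\in\psi(Y)$ with $|x-y|\le c_0\varepsilon/2$, and put $p=P(\cdot-y)$. This polynomial is nonnegative, and $\phi_{x,\varepsilon}\,p\ge c_0/2$ on $B(y,w/4)$. Hence
$$
\int\phi_{x,\varepsilon}\,p\,d\lambda\ge cw^m .
$$
On $X\cap B(y,w)$ we have $f\le f_j\le\eta$ and $p\le1$. On the rest of $X$ we use $f\le1$ and the decay of $P$. This gives
$$
\|p\|_{L^2(\mu)}^2\le C\eta w^m+T^{-2m}\int_{X\setminus B(y,w)}\Big(\frac w{|z-y|}\Big)^{2n}d\lambda(z)\le C\eta w^m .
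$$
Finally, $\|\phi_{x,\varepsilon}\|^2_{L^2(\lambda)}\le C\varepsilon^m$. Therefore
$$
\widehat g_{d,\varepsilon}(x)\ge\frac{c\,w^{2m}}{\eta\,w^m\varepsilon^m}=cj,
$$
with $c$ independent of $x$ and $j$. $\square$

**Remark 1.** Take $\mathcal Z=\mathbb R$ and $X=[-1,1]$. The density just constructed is bounded and has $f^{-1/2}\in L^1$, so it satisfies Szegő's condition. By [12], the classical Christoffel function multiplied by $d$ converges to $\pi\sqrt{1-x^2}\,f(x)$ almost everywhere. Thus, for every schedule with $d\varepsilon_d\to\infty$, some density is recovered by the classical kernel and lost by the mollified one.

### 5.3 The threshold

**Theorem 4** (Sharp resolution threshold). *Under the Assumptions of Section 2, the following statements hold.*

1. *For $s>0$, a schedule is consistent for every $\mu\in\mathcal M^s$ if and only if $d\varepsilon_d\to\infty$ and (1.1) holds.*
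2. *No schedule is consistent for every $\mu\in\mathcal M^0$, or even for every compactly supported bounded density.*

*Proof.* Sufficiency in (1) is Lemma 7.

If $d\varepsilon_d$ does not tend to infinity, it is bounded along a subsequence. By Lemma 5, the schedule is then inconsistent for every measure with $f\ne0$, including those with smooth densities.

Suppose finally that $d\varepsilon_d\to\infty$, and that either $s=0$ or (1.1) fails. The measure of Theorem 3 has a bounded density, and it lies in $\mathcal M^s$ because the boundary of $X$ is $\lambda$-null. Its estimates are unbounded at every point of $X$, whereas $g$ is finite almost everywhere on $X$. $\square$

**Remark 2.** For $0<\gamma<1$, the schedule $\varepsilon_d=d^{-\gamma}$ is consistent on $\mathcal M^s$ exactly when $s\ge m(1-\gamma)/2$. For the schedule of [3, Theorem 4] this reads $s\ge n/(2k+2)$. Since $k>n/2$ there, less than one derivative suffices in every dimension. The range $s>n/2$ assumed in [3] is precisely the range in which all schedules with $d\varepsilon_d\to\infty$ work.

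**Remark 3.** The proof of Theorem 3 uses only three properties of the mollifiers: they are nonnegative, they are at least $c_0$ on $B(x,c_0\varepsilon)$, and their squared $L^2$ norm is $O(\varepsilon^m)$. The algebraic mollifiers $\big((1+\langle x,y\rangle)/2\big)^k$ of [3] on $S^{n-1}$ have these properties with $\varepsilon=k^{-1/2}$. The proof also goes through, with $L=4$, if $f$ is extended by $1$ to the whole sphere. Hence, for each $0\le s<(n-1)/6$, the choice $k=\lfloor d^{4/3}\rfloor$ of [3, Theorem 5] fails on an open set for some $H^s$ density that is positive almost everywhere. We do not claim a matching positive result for these mollifiers, which lack local support.

## Appendix A. Two families of polynomials

**Lemma A.1.** *For each $L>0$ there is $C_1=C_1(\phi,n,L)$ such that, for every $T>C_1$, there are a real Schwartz function $h$ on $\mathbb R^n$ and real polynomials $P_\varepsilon$, $0<\varepsilon<1$, with the following properties.*

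1. *For every $m$-dimensional subspace $W$, we have $\int_W(h-\phi)^2\le(C_1/T)\int_W\phi^2$.*
2. *We have $\deg P_\varepsilon\le T/\varepsilon$, and $P_\varepsilon(\varepsilon z)\to h(z)$ locally uniformly as $\varepsilon\to0$.*
3. *For $|z|\le2L$, we have $|P_\varepsilon(z)|\le C_T(1+|z|/\varepsilon)^{-n}$.*

*Proof.* Let $\tau=T/(4L\sqrt n)$, and take $C_1$ large enough that $\tau\ge1$. Fix a real Schwartz function $\kappa$ with integral $1$ whose Fourier transform is supported in $B(0,1)$. Put $h=\phi*\big(\tau^n\kappa(\tau\,\cdot)\big)$.

If $\phi$ is Lipschitz, then $|h-\phi|(z)\le C\tau^{-1}(1+|z|)^{-n}$. If $\phi=\mathbf 1_K$, let $\|\cdot\|_K$ be the gauge of $K$. It is Lipschitz, so
$$
|h-\phi|(z)\le C\big(1+\tau\operatorname{dist}(z,\partial K)\big)^{-n-1}\le C\big(1+\tau\,\big|\|z\|_K-1\big|\big)^{-n-1}.
$$
In both cases, integration in polar coordinates gives $\int_W(h-\phi)^2\le C/\tau$, uniformly in $W$. Since $\int_W\phi^2\ge c$ uniformly in $W$, property (1) follows.

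By Poisson summation,
$$
\sum_{k\in\mathbb Z^n}h\big(4L(\theta+2\pi k)/\varepsilon\big)
$$
is a trigonometric polynomial in $\theta$ of total degree at most $4L\sqrt n\,\tau/\varepsilon=T/\varepsilon$. Sum its images under the group of order $2^n$ generated by the reflections $\theta_i\mapsto\pi-\theta_i$. The result is an algebraic polynomial $P_\varepsilon$, of degree at most $T/\varepsilon$, in the variables $z_i=4L\sin\theta_i$.

For $|z|\le2L$ we may take $|\theta_i|\le\pi/6$. The rapid decay of $h$ then gives $P_\varepsilon(z)=h(4L\theta/\varepsilon)+O(\varepsilon^n)$. Properties (2) and (3) follow, because $4L\theta=z+O(|z|^3)$ and $4L|\theta|\ge|z|$. $\square$

**Lemma A.2.** *Let $L\ge2$. For all large $T$ and all $d\ge T$, there are a number $w\asymp(\log T)/d$ and a nonnegative polynomial $P$ on $\mathbb R^n$, of degree at most $d$, such that*
$$
\begin{aligned}
&P(z)\ge1/2 &&\text{for }|z|\le w/4,\\
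&P(z)\le1 &&\text{for }|z|\le w,\\
&P(z)\le T^{-m}(w/|z|)^n &&\text{for }w\le|z|\le L-1 .
\end{aligned}
$$

*Proof.* Let $b=\lceil\log T\rceil$, let $k$ be the largest odd integer not exceeding $d/(2b)$, and put $w=4e^mL/k$. Define
$$
Q(z)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^{2b},\qquad\sin\theta=|z|/L .
$$
Since $k$ is odd, $Q$ extends to a nonnegative polynomial in $z$ of degree $2b(k-1)\le d$. We have $Q(0)=1$, and $Q\le\min\{1,(L/(k|z|))^{2b}\}$ on $B(0,L)$. Hence, for large $T$,
$$
Q(z)\le T^{-2m}\Big(\frac w{4|z|}\Big)^{n+1}\qquad(w/4\le|z|\le L).\tag{A.1}
$$
Bernstein's inequality gives $Q\ge1/2$ on $B(0,c/d)$, so $I=\int_{B(0,L)}Q\ge cd^{-n}$. Put
$$
P(z)=\frac1I\int_{B(0,w/2)}Q(z-a)\,da .
$$
Then $P\le1$ on $B(0,w)$. By (A.1), the fraction of $I$ contributed by $|z|\ge w/4$ is at most $CT^{-2m}(dw)^n$, which tends to zero. This gives $P\ge1/2$ on $B(0,w/4)$.

For $w\le|z|\le L-1$ and $|a|\le w/2$, we have $|z|/2\le|z-a|\le L$. So (A.1) gives $P(z)\le C(dw)^nT^{-2m}(w/|z|)^{n+1}$. Since $dw\asymp\log T$, the last claimed bound follows for large $T$. $\square$
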